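\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\LR}{\mathcal{L}}
\newcommand{\Hyp}{\mathcal{H}}

\begin{document}

\title{On the detection of matrices known up to a unitary similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of an $n\times n$ matrix $X_0$ from $\Theta X_0\Theta^*+Z$ as $n\to\infty$, where $\Theta$ is Haar unitary and $Z$ has independent $\mathcal N_c(0,1/n)$ entries. When the rank is fixed and the two sides of $X_0$ are rotated independently, the detection threshold is known to depend only on the largest singular value. We show that, with a single rotation, this role is played by the operator Hilbert space norm $\|X_0\otimes\overline{X_0}+X_0^*\otimes X_0^T\|^{1/2}$. We obtain the asymptotically optimal error uniformly over all $X_0$, of any rank. If the observation is also multiplied by an unknown gain, a second threshold appears, at the signal-to-noise ratio $\|X_0\|_F^2/n=1$. At every limiting ratio below $1$, some matrices admit no consistent test. Every matrix with ratio at least $1+\epsilon$ is consistently detected by a polynomial-time test that knows $X_0$. The results hold for $g$-tuples of Hermitian matrices, for which the second threshold is $1/(g-1)$.
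\end{abstract}

\section{Introduction}

Deciding whether a large $n\times n$ matrix is pure Gaussian noise $Z$, with entries of variance $1/n$, or also carries a deterministic matrix $X_0$, is a basic question of high-dimensional detection. When $X_0$ has fixed rank, the largest singular value of the observation gives a consistent test (one whose two error probabilities tend to $0$) as soon as the largest singular value $\lambda_1$ of $X_0$ exceeds $1$ \cite{BGN}. No consistent test exists when $\lambda_1<1$. This was proved in rank one by Montanari, Reichman and Zeitouni \cite{MRZ}, and in any fixed rank by Chevreuil and Loubaton \cite{CL}. The alternative in \cite{CL} is $\Theta_1X_0\Theta_2+Z$, with two independent Haar unitary matrices. The performance of tests below the threshold is also understood in several low rank models \cite{OMH,EJ,BM,JCL}.

Two independent rotations erase every relation between the row space and the column space of $X_0$. When $X_0$ represents an operator, however, its rows and columns refer to the same space, and not knowing the basis amounts to one rotation. We ask what becomes of the theorem of \cite{CL} when $\Theta_2=\Theta_1^*$: which matrices can a single change of basis hide? The singular values of the observation are then no longer a sufficient statistic. The problem is about two Hermitian matrices, which need not commute, observed in the same unknown basis.

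The closest earlier works concern multi-view models of fixed rank. Reeves \cite{Re} computed the limiting mutual information of real models of this form with i.i.d.\ latent rows. Rossetti and Reeves \cite{RR} analysed message passing for them, and the completely positive map that we call $T$ governs their state evolution. Thresholds for rank one spikes with correlated directions are obtained by counting coloured cycles in \cite{Li} and by a spectral method in \cite{YSL}. For fixed rank, the location of our first threshold can be anticipated from these works. Our full rank results are related to correlation testing for unlabeled graphs \cite{WXY,MWXY}, where the hidden transformation is a permutation.

Our contribution has two parts. First, we identify the threshold parameter as the norm of Pisier's operator Hilbert space $OH$ \cite{Pi}, and we give one formula for the asymptotically optimal error. It is uniform over all signals, whatever their rank, and it covers the critical case. A test that does not know the signal reaches the threshold up to any fixed margin.

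Second, we let the gain of the receiver be unknown, so that the energy of the observation is useless. Two independent rotations can then hide arbitrarily strong matrices. A single rotation can hide a matrix at any signal-to-noise ratio below $0$ dB, and it hides no matrix whose ratio stays above $0$ dB by a fixed margin. The last assertion concerns every deterministic $X_0$, known to the detector, including one designed to imitate the noise. We do not know of an earlier result of this kind.

\section{Model, notation, assumptions}

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. An integer $g\ge2$ is fixed. A \emph{tuple} is a family $A=(A_1,\dots,A_g)$ of Hermitian matrices, of size $n$ unless stated otherwise. Tuples form a real Euclidean space for $\langle A,B\rangle=\sum_a\Tr A_aB_a$, and a unitary matrix acts by conjugating all the components. The noise $W$ is a \emph{GUE tuple}: its density is proportional to $\exp(-n\|W\|_F^2/2)$. With $\Theta$ Haar unitary and independent of $W$, we test
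\begin{equation}\label{model}
\Hyp_0:\ Y=W\qquad\text{against}\qquad\Hyp_1:\ Y=\Theta A\Theta^*+W .
\end{equation}
The problem of the introduction is the case $g=2$, through
\begin{equation}\label{dict}
A_1=(X_0+X_0^*)/\sqrt2,\qquad A_2=(X_0-X_0^*)/(i\sqrt2).
\end{equation}
Indeed, the same map sends $Z$ to $W$. The tuple $A$ may depend on $n$ in any way. Tests may depend on $A$ unless stated otherwise.

Let $\LR$ be the likelihood ratio and $\E_0,\E_1$ the expectations under the two hypotheses. The smallest possible sum of the probabilities of false alarm and of missed detection is $e_n(A)=\E_0\min(1,\LR)$. If $\E_0\LR^2$ is bounded, the alternative is contiguous to the null: events whose probability tends to $0$ under $\Hyp_0$ do the same under $\Hyp_1$. This excludes a consistent test.

In the model with \emph{unknown gain}, one observes $\sigma Y$ under both hypotheses, and the errors must tend to $0$ uniformly in $\sigma>0$. The signal-to-noise ratio is
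\[
s(A)=\|A\|_F^2/(gn),
\]
which equals $\|X_0\|_F^2/n$ in the case \eqref{dict}.

For a word $w=w_1\cdots w_k$ over $\{1,\dots,g\}$, put $|w|=k$ and $A_w=A_{w_1}\cdots A_{w_k}$. For tuples $A,B$ of possibly different sizes, the Hermitian matrix $T_{A,B}=\sum_aA_a\otimes\overline{B_a}$ represents the map $V\mapsto\sum_aA_aVB_a$, and
\begin{equation}\label{words}
\Tr T_{A,B}^k=\sum_{|w|=k}\Tr A_w\ \overline{\Tr B_w}.
\end{equation}
We set
\[
T=T_{A,A},\qquad\tau(A)=\|T\|^{1/2},\qquad t_k=\Tr T^k\ge0,\qquad D(A)=\sum_{k\ge1}\frac{t_k}k .
\]
The number $\tau=\tau(A)$ is the $OH$ norm of $A$. Since $t_2$ is the squared Frobenius norm of the Gram matrix $(\Tr A_aA_b)_{a,b}$, and $T$ is Hermitian,
\begin{equation}\label{tk}
\|A\|_F^4/g\le t_2\le\|A\|_F^4,\qquad t_{2k}\ge\tau^{4k},\qquad t_k\le\tau^{2k-4}t_2\quad(k\ge2).
\end{equation}
Thus $D(A)=-\log\det(I-T)$ if $\tau<1$, and $D(A)=\infty$ otherwise. Moreover, $D(A)$ stays bounded exactly when $\|A\|_F$ and the traces $\Tr A_a$ stay bounded and $\tau$ stays below a constant smaller than $1$.

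\section{Expressions of the second-order moment}

\subsection{A deterministic signal}

In \eqref{model}, $\LR(Y)=\E_\Theta\exp(n\langle Y,\Theta A\Theta^*\rangle-n\|A\|_F^2/2)$. Integrating the product of two copies, as in \cite{MRZ,CL}, gives
\begin{equation}\label{zeta}
\E_0\LR^2=\E e^{\zeta},\qquad\zeta=n\sum_a\Tr(A_a\Theta A_a\Theta^*)=n\langle T\Theta,\Theta\rangle ,
\end{equation}
where $\langle V,V'\rangle=\Tr VV'^*$ for complex matrices.

\subsection{A Gaussian signal revealed to the detector}

Let $G$ be a GUE tuple and $0\le q<1$. Let $O$ be Haar distributed in a compact group of orthogonal maps of the space of tuples, with $G,W,O$ independent. We compare the two laws of the pair $(G,V)$ given by
\begin{equation}\label{pair}
V=W\qquad\text{and}\qquad V=O\big(\sqrt q\,G+\sqrt{1-q}\,W\big).
\end{equation}
In standard Gaussian coordinates of dimension $d=gn^2$, the likelihood ratio is $\E_O\mathcal M_{\sqrt q}(OG,V)$, where
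\[
\mathcal M_\rho(x,y)=(1-\rho^2)^{-d/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)}
\]
is the Mehler kernel. Two Gaussian integrations give
\[
\E_y\mathcal M_{\sqrt q}(x,y)\mathcal M_{\sqrt q}(x',y)=\mathcal M_q(x,x'),\qquad
\E_x\mathcal M_q(Ox,x)=\det\big((1+q^2)I-q(O+O^T)\big)^{-1/2}.
\]
The last matrix is $(I-qO)(I-qO)^T$. The second-order moment for \eqref{pair} is therefore
\begin{equation}\label{molien}
\E\det(I-qO)^{-1}=\E\exp\sum_{k\ge1}\frac{q^k}k\Tr O^k .
\end{equation}
If $O$ is the conjugation by a unitary matrix $\Xi$, then $\Tr O^k=g|\Tr\Xi^k|^2$.

For a Haar unitary matrix of any size $n$,
\[
\E\prod_k|\Tr\Theta^k|^{2j_k}\le\prod_kk^{j_k}j_k!\,.
\]
Indeed, by the Frobenius formula the left side is the sum, over partitions with at most $n$ rows, of the squared characters of the symmetric group at the cycle type $(j_k)$. The right side is the same sum without the restriction on rows (see \cite{DE}). Expanding the exponential, we get
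\begin{equation}\label{hag}
\E\exp\Big(\gamma\sum_{k\ge1}\frac{q^k}k|\Tr\Theta^k|^2\Big)\le\prod_{k\ge1}\frac1{1-\gamma q^k}<\infty\qquad(\gamma\ge0,\ \gamma q<1).
\end{equation}
This integral and the singularity at $\gamma q=1$ are known in physics as the Hagedorn transition of free gauge theories \cite{Su,AMM}.

\section{Results}

Let $Q$ be the tail function of the standard Gaussian law, with $Q(\infty)=0$.

\begin{thm}\label{t1}
In the model \eqref{model},
\[
\sup_A\Big|e_n(A)-2Q\big(\tfrac12\sqrt{D(A)}\big)\Big|\longrightarrow0,
\]
where the supremum is over all tuples of size $n$. In particular, a consistent test exists if and only if $D(A)\to\infty$. If $D(A)$ is bounded, then
\begin{equation}\label{second}
\E_0\LR^2=\det(I-T)^{-1}+o(1).
\end{equation}
\end{thm}

\begin{thm}\label{t2}
For every $\epsilon>0$ there is a sequence of tests for \eqref{model}, not depending on $A$, which is consistent uniformly over all tuples with $\tau(A)\ge1+\epsilon$.
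\end{thm}

In the case \eqref{dict}, $T(V)=X_0VX_0^*+X_0^*VX_0$, and $\lambda_1\le\tau\le\sqrt2\,\lambda_1$. The upper value is attained by normal matrices. The lower value is attained when $X_0^2=0$: the nonzero eigenvalues of $T$ are then the numbers $\pm\lambda_i\lambda_j$, and the threshold is that of \cite{CL}. For $X_0=\lambda uv^*$ with unit vectors and $c=|v^*u|$, one finds
\[
\tau^2=\lambda^2(1+c^2),\qquad\det(I-T)=(1-\lambda^2c^2)^2-\lambda^4 .
\]
So a rank one matrix with $c>0$ can be detected strictly before it produces an outlying singular value.

The next two results are for an unknown gain.

\begin{thm}\label{t3}
Fix $s\ge0$ and a tuple $S$ of size $r$, padded with zeros to size $n$. Let $A=S+\sqrt s\,G$, where $G$ is a GUE tuple, independent of $(\Theta,W)$ and revealed to the detector. Error probabilities are averaged over $G$. With unknown gain, a consistent test exists if and only if
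\[
s\ge\frac1{g-1}\qquad\text{or}\qquad\tau(S)^2\ge1+s .
\]
\end{thm}

\begin{thm}\label{t4}
Suppose that the gain is unknown.
\begin{enumerate}
\item[(i)] For every $0\le s<1/(g-1)$, there are deterministic tuples with $s(A)\to s$ for which no consistent test exists.
\item[(ii)] For every $\epsilon>0$, there is a polynomial-time test, taking $A$ as an input, which is consistent uniformly over all tuples with $s(A)\ge1/(g-1)+\epsilon$.
\end{enumerate}
\end{thm}

Part (ii) has no counterpart for the group $Y\mapsto\Theta_1Y\Theta_2$ of \cite{CL}. By Molien's formula, \eqref{molien} is the generating function of the dimensions of the spaces of homogeneous invariant polynomials. For that group the invariants are freely generated by $\Tr(YY^*)^k$, $k\le n$. Hence \eqref{molien} equals $\prod_{k\le n}(1-q^{2k})^{-1}$, which is bounded for every $q<1$, and the proof of (i) works for every $s$.

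We do not decide the case $s(A)\to1/(g-1)$ for arbitrary tuples, and we do not describe all the tuples that are undetectable with unknown gain.

\section{The second-order moment: comparison with a Gaussian matrix}

We prove \eqref{second}. We split $\zeta$ into a term of bounded rank and a term given by an operator of small spectral norm. Both are controlled by Jensen's inequality.

\subsection{Two lemmas}

\begin{lem}\label{trunc}
For a tuple $A$ and $\delta>0$, there is an orthogonal projector $P$ of rank at most $\|A\|_F^2/\delta^2$ such that $B=PAP$ satisfies
\[
\|T_{A,A}-T_{A,B}\|\le2g\delta\|A\|_F,\qquad\|T_{A,B}-T_{B,B}\|\le2g\delta\|A\|_F .
\]
\end{lem}

\begin{proof}
Take the spectral projector of $\sum_aA_a^2$ on $(\delta^2,\infty)$. Then $\|A_a(I-P)\|\le\delta$, so $\|A_a-B_a\|\le2\delta$. Conclude with $\|B_a\|\le\|A_a\|\le\|A\|_F$.
\end{proof}

\begin{lem}\label{jensen}
Let $n\ge2$.
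\begin{enumerate}
\item[(a)] If $P$ is an orthogonal projector of rank $r$ and $0\le\kappa(1+r/n)<1$, then
\[
\E\exp\big(n\kappa\|P\Theta P\|_F^2\big)\le\big(1-\kappa(1+r/n)\big)^{-r^2}.
\]
\item[(b)] Let $R$ be a Hermitian operator on $\mathbb C^{n\times n}$ and $f(V)=n\langle RV,V\rangle-\Tr R$. If $b\ge0$ and $6b\|R\|\le1$, then
\[
\E e^{b|f(\Theta)|}\le2\exp\big(9b^2\|R\|_F^2\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma$ be $n\times r$ with independent $\mathcal N_c(0,1/n)$ entries, and let $\Gamma=UH$ be its polar decomposition. The factor $U$ has the law of $r$ columns of $\Theta$ and is independent of $H$. The law of $H$ is invariant under conjugation, so $\E H=cI$. Since $\E H^2=I$ and $\E H^4=(1+r/n)I$, H\"older's inequality gives $c^2\ge(1+r/n)^{-1}$.

For (a), let $\Gamma'$ and $U'$ be the top $r\times r$ blocks. We have $\E[\Gamma'|U]=cU'$. By Jensen's inequality the expectation is at most $\E\exp(n\kappa\|\Gamma'\|_F^2/c^2)=(1-\kappa/c^2)^{-r^2}$.

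For (b), take $r=n$ and $U=\Theta$. The map $C\mapsto\E HCH$ fixes $I$ and commutes with conjugations. By Schur's lemma,
\[
\E HCH=\alpha C+(1-\alpha)\frac{\Tr C}n\,I .
\]
The trace of this map is $1+\alpha(n^2-1)=\E(\Tr H)^2\ge n^2/2$, so $\alpha\ge1/3$. Now $R$ is a sum of maps $V\mapsto C'VC$, each of which has trace $\Tr C'\,\Tr C$. It follows that $\E[f(\Gamma)|\Theta]=\alpha f(\Theta)$. If $\nu_j$ are the eigenvalues of $R$ and $x_j=\pm b\nu_j/\alpha$, Jensen's inequality gives
\[
\E e^{\pm bf(\Theta)}\le\E e^{\pm bf(\Gamma)/\alpha}=\prod_j\frac{e^{-x_j}}{1-x_j}\le\exp\sum_jx_j^2,
\]
because $|x_j|\le1/2$.
\end{proof}

\subsection{Computation of the limit}

Let $D(A)$ be bounded. Then $t_1$ and $\|A\|_F$ are bounded, and $\|T\|\le\kappa$ for a constant $\kappa\in(0,1)$. Choose $p>1$ with $p^3\kappa<1$, and let $p'$ be its conjugate exponent. Apply Lemma~\ref{trunc} and put $R=T-T_{B,B}$. For a small enough constant $\delta$,
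\[
\|T_{B,B}\|\le p\kappa,\qquad6pp'\|R\|\le1 .
\]
The rank $r$ of $P$ is bounded. So are $\|R\|_F\le2\|A\|_F^2$ and $|\Tr R|\le t_1+r\|A\|_F^2$. We have
\[
|\zeta|\le np\kappa\|P\Theta P\|_F^2+|f(\Theta)|+|\Tr R| .
\]
H\"older's inequality with exponents $p,p'$ and Lemma~\ref{jensen} show that, for large $n$,
\begin{equation}\label{ui}
\E e^{p|\zeta|}\le C .
\end{equation}

It remains to compute moments. For Hermitian $C_1,\dots,C_j$ and $n\ge j$, the Weingarten formula \cite{CS} reads
\[
\E\prod_{i=1}^j\Tr(C_i\Theta C_i\Theta^*)=\sum_{\pi,\pi'\in S_j}\mathrm{Wg}(\pi^{-1}\pi')\,\Tr_\pi(C)\,\overline{\Tr_{\pi'}(C)} .
\]
Here $\Tr_\pi$ is the product of the traces along the cycles of $\pi$, and $n^j\mathrm{Wg}(\pi)=\mathbf 1_{\pi=\mathrm{id}}+O(1/n)$ for fixed $j$. Each trace $\Tr A_w$ is bounded. Summing over the letters and using \eqref{words}, we obtain
\[
\frac{\E\zeta^j}{j!}=\frac1{j!}\sum_{\pi\in S_j}\ \prod_{c\text{ cycle of }\pi}t_{|c|}+O(1/n)=[z^j]\exp\Big(\sum_k\frac{t_kz^k}k\Big)+O(1/n).
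\]
The left side is $O(p^{-j})$ uniformly in $n$, by \eqref{ui}. So is the coefficient on the right, since $\sum_kt_kp^k/k$ is bounded by \eqref{tk}. We may therefore sum over $j$, which gives $\E e^\zeta=e^{D(A)}+o(1)$. This is \eqref{second}.

\section{The optimal error: centred traces of words}

With $W'$ an independent GUE tuple, define the polynomial
\[
\xi_w(Y)=\E_{W'}\Tr(Y+iW')_w .
\]
It is invariant under conjugation of $Y$. It plays the part of the signed cycles of \cite{BM}.

Let $\mathcal C_k$ be the real space of families $(c_w)_{|w|=k}$ that are unchanged by a cyclic shift of $w$ and are conjugated by its reversal. We give it the scalar product $\frac1k\sum_wc_w\overline{c'_w}$. Its dimension $N_k$ is the number of words of length $k$ up to cyclic shift, so $N_k\ge g^k/k$. The families
\[
\xi_k(Y)=(\xi_w(Y))_{|w|=k},\qquad\mu_k(A)=(\Tr A_w)_{|w|=k}
\]
belong to $\mathcal C_k$, and \eqref{words} becomes
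\begin{equation}\label{inner}
\langle\mu_k(A),\mu_k(B)\rangle=\tfrac1k\Tr T_{A,B}^k .
\end{equation}
The subscript $\le K$ denotes the orthogonal sum over $1\le k\le K$.

\begin{lem}\label{clt}
Fix $K$.
\begin{enumerate}
\item[(a)] The vector $\xi_{\le K}(W)$ converges, in law and in moments, to a standard Gaussian vector of $\mathcal C_{\le K}$.
\item[(b)] Let $G$ be an independent GUE tuple and fix $q\in[0,1]$. Then $\xi_{\le K}(G)$ and $\xi_{\le K}(\sqrt q\,G+\sqrt{1-q}\,W)$ have a jointly Gaussian limit, whose cross-covariance is block diagonal and equals $q^{k/2}I$ on $\mathcal C_k$.
\item[(c)] The vector $\xi_{\le K}(A+W)-\xi_{\le K}(W)-\mu_{\le K}(A)$ is centred. Its second moment is $O(1/n)$, uniformly for bounded $\|A\|_F$.
\end{enumerate}
\end{lem}

Part (a) is a form of the known fluctuation theorem for several GUE matrices (see \cite{KMS}). The lemma is proved in the Appendix.

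\subsection{Proof of Theorem \ref{t1}}

It suffices to show that every sequence of tuples has a subsequence along which $e_n(A)-2Q(\sqrt{D(A)}/2)\to0$. We distinguish three cases.

Suppose first that $\|A\|_F\to\infty$, so that $D(A)\to\infty$. The energy $\|Y\|_F^2$ has mean $gn$ and variance $2g$ under $\Hyp_0$. It has mean $gn+\|A\|_F^2$ and variance $2g+4\|A\|_F^2/n$ under $\Hyp_1$. Hence $e_n(A)\to0$.

Suppose next that $\|A\|_F$ is bounded and $D(A)\to\infty$. Along a subsequence, either $t_1\to\infty$ or $\lim\tau\ge1$. Put $D_K=\|\mu_{\le K}(A)\|^2=\sum_{k\le K}t_k/k$. By \eqref{tk}, $\liminf_nD_K$ tends to infinity with $K$ in both cases. Compare $\langle\xi_{\le K}(Y),\mu_{\le K}(A)\rangle$ with $D_K/2$. By Lemma~\ref{clt} and Chebyshev's inequality, each error is at most $(4+o(1))/D_K$. Again $e_n(A)\to0$.

Suppose finally that $D(A)$ is bounded. We match second moments, as in Janson's method \cite{Ja}. Along a subsequence, each $\mu_k(A)$ has a limit $\mu_k^\infty$. By \eqref{tk}, $D(A)$ then tends to $D^\infty=\sum_k\|\mu_k^\infty\|^2$. Let $D_K^\infty$ be the partial sums, and set
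\[
\ell_K(x)=\exp\big(\langle x,\mu^\infty_{\le K}\rangle-D_K^\infty/2\big),\qquad h=\min\big(b,\ell_K(\xi_{\le K}(Y))\big)\quad(b>0).
\]
Let $N$ be a standard Gaussian vector of $\mathcal C_{\le K}$. By \eqref{second} and Lemma~\ref{clt},
\[
\E_0(\LR-h)^2=\E_0\LR^2-2\E_1h+\E_0h^2\longrightarrow e^{D^\infty}-e^{D_K^\infty}+\E\big(\ell_K(N)-b\big)_+^2 .
\]
The limit is arbitrarily small if $K$ and then $b$ are large. Hence, under $\Hyp_0$, $\LR$ converges in law to the exponential of a Gaussian variable with mean $-D^\infty/2$ and variance $D^\infty$. It follows that $\E_0\min(1,\LR)\to2Q(\sqrt{D^\infty}/2)$. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

By a diagonal argument, it is enough to make the asymptotic errors smaller than any given positive number. Reject $\Hyp_0$ when $\|Y\|_F^2>gn+b^2/2$. For a large constant $b$, this deals with all tuples such that $\|A\|_F\ge b$.

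Let now $\|A\|_F\le b$ and $\tau(A)\ge1+\epsilon$. Apply Lemma~\ref{trunc} with a small $\delta=\delta(b,\epsilon)$, restrict $B$ to the range of $P$, and divide it by $\tau(B)$. After padding with zeros, we get a tuple $B$ of a fixed size $r=r(b,\epsilon)$ with
\[
\tau(B)=1,\qquad\|T_{A,B}\|\ge1+3\epsilon/4 .
\]
The tuples of size $r$ with $\tau\le1$ form a compact set, by \eqref{tk}, and $\|T_{A,B}-T_{A,B'}\|\le b\|B-B'\|_F$. This set therefore has a finite subset $\mathcal B$, independent of $A$ and $n$, such that $\|T_{A,B}\|\ge\rho:=1+\epsilon/2$ for some $B\in\mathcal B$.

Let $k$ be even. By \eqref{inner}, this $B$ satisfies $\langle\mu_k(A),\mu_k(B)\rangle\ge\rho^k/k$, while $\|\mu_k(B')\|^2\le r^2/k$ for all $B'\in\mathcal B$. Reject $\Hyp_0$ also when
\[
\max_{B'\in\mathcal B}\langle\xi_k(Y),\mu_k(B')\rangle>\rho^k/(2k).
\]
By Lemma~\ref{clt}, each error of this rule is at most $4|\mathcal B|r^2k\rho^{-2k}+o(1)$, uniformly in $A$. This is small for large $k$. \hfill$\square$

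\section{Unknown gain: matrices that imitate the noise}

Put $q=s/(1+s)$, so that $s<1/(g-1)$ means $gq<1$. Put also $S'=S/\sqrt{1+s}$. Choose the gains $\sigma=1$ under $\Hyp_0$ and $\sigma=(1+s)^{-1/2}$ under $\Hyp_1$. In the setting of Theorem~\ref{t3}, the observation $V$ then has, jointly with $G$, one of the laws
\[
\Prob_0:\ V=W,\qquad\qquad\Prob_1:\ V=\Theta\big(S'+\sqrt q\,G+\sqrt{1-q}\,W\big)\Theta^* .
\]

\subsection{Non-detectability}

Assume $gq<1$ and $\tau(S')<1$. Let $\Prob_*$ be the law of $(G,\Theta(S'+W)\Theta^*)$. By \eqref{second}, $\Prob_*$ is contiguous to $\Prob_0$.

Consider now \eqref{pair} for the conjugation by $\Xi=I_r\oplus\Theta'$, where $\Theta'$ is Haar of size $n-r$. Choose $\delta>0$ with $(1+\delta)gq<1$. We have
\[
|\Tr\Xi^k|^2\le(1+1/\delta)r^2+(1+\delta)|\Tr\Theta'^k|^2 .
\]
By \eqref{molien} and \eqref{hag}, the second law in \eqref{pair} is contiguous to the first. Apply to both the random map $(G,V)\mapsto(G,\Theta(S'+V)\Theta^*)$, which preserves contiguity. The first law becomes $\Prob_*$. The second becomes $\Prob_1$, because $\Xi$ commutes with $S'$ and $\Theta\Xi$ is Haar and independent of $(G,W)$. Thus $\Prob_1$ is contiguous to $\Prob_*$, hence to $\Prob_0$. This proves the negative part of Theorem~\ref{t3}.

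For $S=0$, \eqref{molien} and \eqref{hag} bound the average over $G$ of the conditional second-order moment by $\Pi=\prod_k(1-gq^k)^{-1}$. With probability at least $1/2$, this conditional moment is at most $2\Pi$. With probability at least $3/4$, $|\|G\|_F^2-gn|\le\sqrt{8g}$. For each $n$, fix a value of $G$ with both properties. The tuples $A=\sqrt s\,G$ prove Theorem~\ref{t4}(i).

\subsection{Detectability}

We first find a consistent test between $\Prob_0$ and $\Prob_1$. If $\tau(S')\ge1$, ignore $G$. Since $\sqrt q\,G+\sqrt{1-q}\,W$ is a GUE tuple, Theorem~\ref{t1} provides the test.

If $\tau(S')<1$ and $gq\ge1$, use
\[
J=\sum_{k\le K}q^{k/2}\big\langle\xi_k(G),\,\xi_k(V)-\mu_k(S')\big\rangle,\qquad v=\sum_{k\le K}q^kN_k\ge\sum_{k\le K}\frac1k .
\]
By Lemma~\ref{clt}, the limit law of $J$ has mean $v$ and variance at most $2v$ under $\Prob_1$. It has mean $0$ and variance at most $v+D(S')$ under $\Prob_0$. Comparing $J$ with $v/2$ gives asymptotic errors $O(1/v)$, and we let $K$ grow slowly.

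It remains to remove the knowledge of the gain. The normalised observation $\widehat V=\sqrt{gn}\,V/\|V\|_F$ is available whatever the gain. Under both laws, $\widehat V=e^\Delta V$ with $n\Delta$ bounded in probability. Apply the test to $e^u\widehat V$, where $u$ is independent and uniform on $[-1/n,1/n]$. If $E$ is the error event of the original test under $\Prob_i$, the new error is at most
\begin{equation}\label{gain}
\Prob_i(|\Delta|>b/n)+(b+1)\sup_{|t|\le(b+1)/n}\Prob_i\big((G,e^tV)\in E\big).
\end{equation}
Given $(G,\Theta)$, the tuple $V$ is Gaussian in dimension $gn^2$. Its covariance is $cI/n$ with $c\in\{1,1-q\}$, and its mean $\nu$ satisfies $\E\|\nu\|_F^2=O(n)$. The relative entropy of the law of $(G,e^tV)$ with respect to that of $(G,V)$ is thus at most
\[
\frac{gn^2}2(e^{2t}-1-2t)+\frac n{2c}(e^t-1)^2\,\E\|\nu\|_F^2\le C_b .
\]
The supremum in \eqref{gain} is consequently at most $(C_b+\log2)/\log(1/\Prob_i(E))$, which tends to $0$. Letting $b\to\infty$ ends the proof of Theorem~\ref{t3}. \hfill$\square$

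\section{Unknown gain: a test for every matrix}

We prove Theorem~\ref{t4}(ii). A signal that escapes the tests on norms and moments must look like a GUE tuple. In that case it has $g^k$ nearly orthogonal polynomials of degree $k$, and each keeps a correlation $q^{k/2}$ with the same polynomial of the observation. These correlations add up to $g^kq^{k/2}$. Pure noise only reaches $g^{k/2}$, up to a factor polynomial in $k$.

\subsection{Tools from free probability}

Let $l_1,\dots,l_g$ be the creation operators of orthonormal vectors $e_1,\dots,e_g$ on a full Fock space, so that $l_a^*l_b=\delta_{ab}I$. The operators $x_a=l_a+l_a^*$ form a standard semicircular family for the vacuum state. We write $\varphi$ for this state and for the other limiting traces. We use two known results.

\begin{enumerate}
\item[(F1)] (Asymptotic freeness, see \cite{MS}.) Let $M$ be deterministic tuples of bounded spectral norm, with $\frac1n\Tr M_w\to\varphi(m_w)$ for every $w$. Then the normalised traces of words in $(M,W)$ converge in probability to those of $(m,x)$, with $x$ free from $m$.
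\item[(F2)] (Strong convergence with large coefficients, \cite[Theorem 1.1]{CGV}.) Let $P_n$ be noncommutative polynomials of bounded degree, with deterministic matrix coefficients of size $e^{o(n)}$. Then $\Prob(\|P_n(W)\|>(1+\delta)\|P_n(x)\|)\to0$ for every $\delta>0$. In particular, $\|W_a\|\le2+o(1)$ in probability.
\end{enumerate}

Define polynomials $U_w$ in noncommuting variables $z_1,\dots,z_g$ by
\[
U_\emptyset=1,\qquad U_a=z_a,\qquad U_{abw}=z_aU_{bw}-\delta_{ab}U_w .
\]
By induction, for $|w|=k$,
\begin{equation}\label{wick}
U_w(x)=\sum_{j=0}^kl_{w_1}\cdots l_{w_j}\,l_{w_{j+1}}^*\cdots l_{w_k}^* .
\end{equation}
Hence $\|U_w(x)\|\le k+1$, and $U_w(x)$ maps the vacuum to $e_{w_1}\otimes\dots\otimes e_{w_k}$.

Let $m$ and $x$ be free standard semicircular families, and $y=\sqrt q\,m+\sqrt{1-q}\,x$. We may realise $m$ and $y$ on one Fock space, with orthonormal systems $(e_a)$ and $(f_a)$ such that $\langle e_a,f_b\rangle=\sqrt q\,\delta_{ab}$. Therefore
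\begin{equation}\label{corr}
\varphi\big(U_w(y)U_w(m)^*\big)=q^{k/2}.
\end{equation}

We also need an inequality of Haagerup type (compare \cite{Bu}). For matrices $B_w$ of any common size,
\begin{equation}\label{haag}
\Big\|\sum_{|w|=k}U_w(x)\otimes B_w\Big\|\le(k+1)\Big(\sum_{|w|=k}\|B_w\|^2\Big)^{1/2}.
\end{equation}
To see this, fix $j$ in \eqref{wick} and write $w=uv$ with $|u|=j$. The products of creation operators of a given length are isometries with orthogonal ranges. The corresponding part of the sum thus has norm at most that of the block matrix $(B_{uv})_{u,v}$, which is at most $(\sum_w\|B_w\|^2)^{1/2}$.

\subsection{Definition of the test}

Put $s_0=1/(g-1)+\epsilon$ and $q_0=s_0/(1+s_0)$. As $gq_0>1$, we can fix $k$ such that
\begin{equation}\label{choice}
g^kq_0^{k/2}>\gamma:=2(k+1)^2g^{k/2}.
\end{equation}
Let $\theta(C)=C\,h(C^*C)$, where $h(t)=\min(1,(k+1)/\sqrt t)$ and $h(0)=1$. This map truncates singular values at $k+1$. Set
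\[
M=A/\sqrt{s(A)},\qquad B_w=\theta(U_w(M)),\qquad\widehat Y=\sqrt{gn}\,Y/\|Y\|_F .
\]
The tuple $\widehat Y$ does not depend on the gain. For an integer $K$ chosen below, we reject $\Hyp_0$ if at least one of the following holds:
\begin{enumerate}
\item[(R1)] $\max_a\|\widehat Y_a\|>3$;
\item[(R2)] $|\frac1n\Tr\widehat Y_w-\varphi(x_w)|>1/K$ for some word with $|w|\le K$;
\item[(R3)] $\big\|\sum_{|w|=k}U_w(\widehat Y)\otimes\overline{B_w}\big\|>\gamma$.
\end{enumerate}
This requires a bounded number of products and singular value decompositions of $n\times n$ matrices, and the norm of one $n^2\times n^2$ matrix.

To choose $K$, let $\mathcal Z$ be the set of pairs $(q,m)$, where $q\in[q_0,1]$ and $m$ is the tracial law of a self-adjoint $g$-tuple with norms at most $6/\sqrt{q_0}$. This set is compact for the convergence of moments. With $x$ free from $m$ and $y=\sqrt q\,m+\sqrt{1-q}\,x$, put
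\[
\Lambda(q,m)=\Big|\sum_{|w|=k}\varphi\big(U_w(y)\,\theta(U_w(m))^*\big)\Big| .
\]
The joint moments of $(m,y)$ are continuous on $\mathcal Z$. So is $\Lambda$, by polynomial approximation of $h$.

Let $\mathcal Z_K$ be the set where $|\varphi(y_w)-\varphi(x_w)|\le1/K$ for all $|w|\le K$. These sets are compact and decreasing. On their intersection, $y$ has the law of $x$. Free cumulants of order $j$ satisfy
\[
\kappa_j(y)=q^{j/2}\kappa_j(m)+(1-q)^{j/2}\kappa_j(x),
\]
so $m$ is then a standard semicircular family. Consequently $\theta(U_w(m))=U_w(m)$, and \eqref{corr} and \eqref{choice} give $\Lambda=g^kq^{k/2}>\gamma$. By compactness, there is a $K$, depending only on $g$ and $\epsilon$, such that
\begin{equation}\label{K}
\Lambda>\gamma\quad\text{on }\mathcal Z_K .
\end{equation}

\subsection{Computation of the errors}

Take any sequence of tuples with $s(A)\ge s_0$. Uniform consistency follows if both errors tend to $0$ along a subsequence.

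Under $\Hyp_0$, $\widehat Y$ is $W$ times a scalar that tends to $1$ in probability. By (F1) and (F2), the probabilities of (R1) and (R2) tend to $0$. In (R3), replacing $\widehat Y$ by $W$ changes the norm by $o(1)$ in probability. We apply (F2), with coefficients of size $n$, and then \eqref{haag}. The norm is at most
\[
(k+1)^2g^{k/2}+o(1)=\gamma/2+o(1)
\]
in probability. The probability of false alarm tends to $0$.

Under $\Hyp_1$ we may take $\Theta=I$, because the three rules are invariant under conjugation. Put
\[
q_n=\frac{s(A)}{1+s(A)}\ge q_0,\qquad V=\sqrt{q_n}\,M+\sqrt{1-q_n}\,W .
\]
Since $\|M\|_F^2=gn$, the tuple $\widehat Y$ is $V$ times a scalar that tends to $1$ in probability.

If $\max_a\|M_a\|>6/\sqrt{q_0}$ along a subsequence, then $\max_a\|V_a\|\ge4-o(1)$, and (R1) holds with probability tending to $1$. Otherwise, along a subsequence, $q_n$ and the law of $M$ converge to a point $(q,m)$ of $\mathcal Z$. If this point is outside $\mathcal Z_K$, (F1) shows that (R2) holds with probability tending to $1$. If it lies in $\mathcal Z_K$, evaluate the quadratic form of the matrix in (R3) at the unit vector $n^{-1/2}\sum_i\varepsilon_i\otimes\varepsilon_i$, where $(\varepsilon_i)$ is the canonical basis of $\mathbb C^n$. The norm in (R3) is at least
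\[
\Big|\sum_{|w|=k}\frac1n\Tr\big(U_w(\widehat Y)B_w^*\big)\Big| .
\]
By (F1) and polynomial approximation of $h$, this converges in probability to $\Lambda(q,m)$, which exceeds $\gamma$ by \eqref{K}. In every case the probability of missed detection tends to $0$. \hfill$\square$

\appendix

We prove Lemma~\ref{clt}. For linear forms $L_1,\dots,L_j$ in the matrix entries, the expectation $\E_{W'}\prod_\nu(L_\nu(W)+iL_\nu(W'))$ is their Wick product. Moments of Wick products are given by the Gaussian pairing formula, with pairings inside one product omitted.

Represent $\xi_w(W)$ by a polygon whose sides carry the letters of $w$. The joint cumulant of $p$ such variables is a sum over the connected orientable gluings of the $p$ polygons, in which glued sides carry the same letter and belong to different polygons. Each edge contributes $1/n$ and each vertex contributes $n$. By Euler's formula, a gluing of genus $\mathsf h$ contributes $n^{2-2\mathsf h-p}$.

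There is no such gluing for $p=1$, and the cumulants of order $p\ge3$ are $O(1/n)$. For $p=2$, the two words must have the same length $k$, and only genus $0$ survives in the limit. Such a gluing has $k$ vertices. Corners of the two polygons alternate around a vertex, so each vertex has at least two of the $2k$ corners, and hence exactly two. The gluing therefore identifies the two boundaries, up to a cyclic shift. Thus $\E\,\xi_w(W)\overline{\xi_{w'}(W)}$ tends to the number of cyclic shifts that take $w$ to $w'$. For $c\in\mathcal C_k$ this gives
\[
\E\langle\xi_k(W),c\rangle^2\longrightarrow\frac1k\sum_{|w|=k}|c_w|^2=\|c\|^2,
\]
and (a) follows.

For (b) the same expansion applies. The only change is a factor $\sqrt q$ on each edge that joins a polygon of one tuple to a polygon of the other.

For (c), expand $\Tr(A+(W+iW'))_w$, with $|w|=k$. The two pure terms give $\Tr A_w$ and $\xi_w(W)$. Each other term is the Wick-ordered version of
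\[
\Tr(C_1W_{a_1}C_2W_{a_2}\cdots C_jW_{a_j}),\qquad1\le j<k,
\]
where each $C_i$ is a word in $A$, possibly empty, and at least one is not empty. This term is centred. The variables $\sqrt n\,(W_a)_{uv}$ are orthonormal in $L^2$, and the coefficient tensor of the term in these variables has squared norm $n^{-j}\prod_i\|C_i\|_F^2$. The second moment of the term is at most $j!$ times this number. An empty word has $\|C_i\|_F^2=n$, and any other word has bounded Frobenius norm. Each of these terms therefore has second moment $O(1/n)$. \hfill$\square$

\end{document}
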